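\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem,natbib}
\allowdisplaybreaks
\newcommand{\mc}{\mathcal}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\bbI}{\mathbb{I}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A sharp threshold for recovering sub-polynomially many multiscale change points under finite variance and polynomial mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, signal by signal and with the exact constant, when the change points in the mean of a heavy-tailed, dependent time series of length $n$ can be recovered. The errors are only assumed to have partial sums with variance at most $\sigma^2$ per observation, and strong mixing coefficients of order $m^{-a}$ with $a\ge1$. The signal has $q$ bounded jumps $d_j$ with spacings $\delta_j$ on arbitrarily many scales, subject to $\log(q+\log n)$ being negligible against every $d_j^2\delta_j$ and every $\log\delta_j$. The threshold is $\Gamma=1$, where $\Gamma$ is an explicit minimum-cut ratio on the tree formed by the clusters of short segments. Above it, a single estimator, which is given $\sigma$ and $a$ and runs in linear time, finds the number of change points and locates each to within $o(\delta_j)$. Below it, no estimator succeeds uniformly, even if it is told all the levels, and all the segment lengths up to a vanishing relative error. Heavy tails do not move the threshold, whereas dependence caps the evidence that a cluster can provide. As a result, recoverability is not monotone in the spacing: for $a=1$, two pulses of fixed height and width $n^{0.4}$ can be recovered at distance $n^{0.55}$, but not at distance $n^{0.45}$ or $n^{0.65}$.
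\end{abstract}

\section{Introduction}

A basic question in data segmentation is which signals can be segmented at all. For independent Gaussian errors, the standard answer compares the energy $d_j^2\delta_j$ of each change with $\log(n/\delta_j)$, where $d_j$ is the size of the jump and $\delta_j$ its distance to the nearest other change \citep{chan2017,verzelen2023,jang2024}. This condition cannot be improved in the worst case, because it is needed for detecting one isolated pulse \citep{dumbgen2001,arias2005,chan2013}.

\citet{cho2019} argue that a useful theory has to accommodate three features together: change points on many scales, heavy tails and serial dependence. They give a two-stage procedure that is consistent in this generality. Outside the independent sub-Gaussian case they have no benchmark for it, and they point out that none was available. Their sufficient condition also deteriorates with the tails. For independent errors with tail index above $\beta$ it requires $d_j^2\delta_j\gg n^{2/\beta}$, and it gives no guarantee for bounded jumps when only two moments exist.

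This paper supplies an exact benchmark for polynomially mixing errors with finite variance. It cannot be expressed as a condition on each change separately. The errors have two ways of imitating a piece of signal. An ordinary fluctuation imitates a pulse of height $d$ and width $\delta$ with probability about $\exp\{-d^2\delta/(2\sigma^2)\}$. A rare episode of dependence can imitate \emph{any} bounded pattern of diameter $l$ with probability about $l^{-a}$. These mechanisms can be combined, with different parts of a pattern imitated in different ways, and the parts can be placed in many positions. Recovery is possible when no such combination is likely to occur.

\subsection{Main contributions}

The sharp results below concern bounded jumps and a mixing exponent $a\ge1$. They require $\log(q+\log n)$ to be negligible against every $d_j^2\delta_j$ and every $\log\delta_j$, so that in particular $q=n^{o(1)}$.

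\begin{enumerate}[label=(\alph*)]
\item \textbf{An exact threshold for each signal.} We define a number $\Gamma(f)$ by a finite minimisation (Definition~\ref{def:gamma}). The local minimax probability of recovering the change points of $f$ tends to one if $\liminf\Gamma(f)>1$, and to zero if $\limsup\Gamma(f)<1$ (Theorem~\ref{thm:main}).

\item \textbf{Adaptation in linear time.} One two-stage estimator attains the threshold. It uses the variance bound $\sigma^2$ and the exponent $a$, and nothing about the signal. Its probability of overestimating $q$ tends to zero uniformly over all signals (Theorem~\ref{thm:upper}). Its constants are large, and we do not propose it for practical use.

\item \textbf{The roles of tails and dependence.} The upper bound needs two moments and no stationarity. The lower bound already holds for stationary, light-tailed errors whose law is known (Theorem~\ref{thm:lower}).

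\item \textbf{Polynomial effects of the configuration.} An isolated pulse of fixed height needs width $n^{1/(a+1)}$. Narrower pulses can be recovered in groups, but only if they are neither too close together nor too far apart. For every $b>0$, some arrangement of boundedly many pulses of width $n^b$ can be recovered (Proposition~\ref{prop:ex}).
\end{enumerate}

Section~\ref{sec:problem} states the threshold and discusses earlier work. Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:ex} evaluates the threshold in examples. Section~\ref{sec:conc} lists open questions, and Section~\ref{sec:proofs} contains all proofs.

\subsubsection*{Notations}

Intervals $(s,e]$ are sets of integers, $|I|$ is the cardinality of $I$, and $\bar X_I$ is the average of the data over $I$. Logarithms are natural unless a base is shown, $\log_+=\max(\log,0)$, and $\|\cdot\|$ is the Euclidean norm. Signals and error laws may depend on $n$.

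\section{Multiscale change point recovery}\label{sec:problem}

\subsection{The local recovery problem}

We observe
\begin{equation}\label{eq:model}
X_t=f_t+\vep_t=f_0+\sum_{j=1}^{q}d_j\bbI_{t>\theta_j}+\vep_t,\qquad t=1,\dots,n,
\end{equation}
where $0=\theta_0<\theta_1<\dots<\theta_q<\theta_{q+1}=n$ and $d_j\ne0$. The intervals $(\theta_j,\theta_{j+1}]$ are the \emph{segments} of $f$, the values of $f$ on them are its \emph{levels}, and $\delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j)$.

An estimator returns a set $\wh\Theta=\{\wh\theta_1<\dots<\wh\theta_{\wh q}\}$. For a signal $g$ with $q(g)$ change points, we define the event of successful recovery by
\[
\mc S(g,\eta)=\bigl\{\wh q=q(g)\ \text{ and }\ |\wh\theta_j-\theta_j(g)|\le\eta\,\delta_j(g)\text{ for all }j\bigr\}.
\]
A single signal is trivially recovered by an estimator that ignores the data. We therefore ask for uniformity over a small neighbourhood.

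\begin{defn}
The neighbourhood $\mc N(f)$ consists of the signals of length $n$ that have the same sequence of levels as $f$, and in which the length of each segment differs from its length in $f$ by at most a fraction $1/\log n$ of the latter.
\end{defn}

\subsection{Main assumptions}

Fix $\sigma>0$, $a\ge1$ and $A>0$. Let $\alpha(m)$ be the supremum of $|\p(E\cap F)-\p(E)\p(F)|$ over all $t$, all events $E$ determined by $(\vep_s)_{s\le t}$ and all events $F$ determined by $(\vep_s)_{s\ge t+m}$.

\begin{assum}[Error distribution]\label{ass:err}
The errors are centred and satisfy
\begin{enumerate}[label=(\alph*)]
\item $\Var(\sum_{t\in I}\vep_t)\le\sigma^2|I|$ for every interval $I$ with $|I|\ge\log n$;
\item $\alpha(m)\le Am^{-a}$ for every $m\ge1$.
\end{enumerate}
We write $\mc P_n$ for the set of all such laws of $(\vep_1,\dots,\vep_n)$.
\end{assum}

For a fixed stationary process, (a) holds for large $n$ whenever $\sigma^2$ exceeds the long-run variance. For the signal, put
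\[
D_n=\min_{1\le j\le q}\min\bigl(d_j^2\delta_j/\sigma^2,\ \log\delta_j\bigr),\qquad Q=q+\log n,\qquad\Lambda_n=\log Q.
\]

\begin{assum}[Size and number of changes]\label{ass:sig}
We have $q\ge1$, $\max_j|d_j|=O(1)$ and $D_n/\Lambda_n\to\infty$.
\end{assum}

If $q$ is at most a power of $\log n$, the last requirement only says that all $d_j^2\delta_j$ and all $\log\delta_j$ dominate $\log\log n$. No relation between the lengths of different segments is imposed.

\subsection{The threshold}

A \emph{window} is an interval $W\subset(0,n]$. Its \emph{pieces} are its non-empty intersections with the segments of $f$, in their natural order.

\begin{defn}[Clusters]
A \emph{cluster} of $W$ is a non-empty run $B$ of consecutive pieces, containing neither end piece, all of which are strictly shorter than both pieces adjacent to $B$. These two pieces are its \emph{flanks}. Let $l(B)$ be the length of the longest piece in $B$, let $w(B)$ be the length of the shorter flank, and put $\ent(B)=\log\{w(B)/l(B)\}$.
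\end{defn}

Clusters are nested or disjoint (Lemma~\ref{lem:clusters}), so they form a forest.

\begin{defn}[Cuts and the threshold]\label{def:gamma}
A \emph{cut} of $W$ is a collection $\mc C$, possibly empty, of disjoint clusters of $W$. Its \emph{cost} and its \emph{entropy} are
\begin{align*}
\mc E(W,\mc C)&=\sum_{B\in\mc C}a\log l(B)+\min_{\mu\in\mathbb R}\frac1{2\sigma^2}\sum_{t\in W\text{ not covered by }\mc C}(f_t-\mu)^2,\\
\mc H(W,\mc C)&=\sum_B\ent(B),
\end{align*}
where the last sum is over the clusters of $W$ that are not strictly contained in a member of $\mc C$. We set
\[
\Gamma(f)=\min\Bigl\{\frac{\mc E(W,\mc C)}{\mc H(W,\mc C)}:\ \mc H(W,\mc C)>0\Bigr\},
\]
with the minimum taken over all windows and cuts, and $\min\emptyset=\infty$.
\end{defn}

A cut describes one way for the errors to imitate $f$ on $W$ when the true mean is a constant $\mu$. Each member of $\mc C$ is produced by one episode of dependence, and the rest by ordinary fluctuations. The cost is roughly minus the log-probability of doing so at a given place. A cluster can slide between its flanks through about $w(B)/l(B)$ distinguishable positions, and the entropy counts these choices. Clusters inside a member of $\mc C$ move with it and are not counted. If $\mc C$ is empty and both end pieces have maximal length, then $\mc H$ is half the total variation of the sequence of log-lengths.

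\subsection{Minimax optimality}

We write $\p_g$ for the law of the data when the signal is $g$.

\begin{thm}[\textbf{Sharp threshold}]\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:sig}. For every fixed $\eta\in(0,1]$,
\[
\sup_{\wh\Theta}\ \min_{g\in\mc N(f)}\ \inf_{\mc P_n}\ \p_g\{\mc S(g,\eta)\}\longrightarrow
\begin{cases}1&\text{if }\liminf\Gamma(f)>1,\\0&\text{if }\limsup\Gamma(f)<1.\end{cases}
\]
The supremum includes estimators that depend on $f$. The first limit is attained by the estimator of Section~\ref{sec:method}, which does not.
\end{thm}

The first limit follows from Theorem~\ref{thm:upper}(c) with a small $\epsilon\le\eta$, and the second from the next result.

\begin{thm}[\textbf{Lower bound}]\label{thm:lower}
For every $\epsilon\in(0,1)$ there is $C=C(\epsilon,a)$ with the following property. Suppose that
\[
\Gamma(f)\le1-\epsilon,\qquad D_n\ge C\Lambda_n,\qquad\max_j|d_j|\le\sigma\log n.
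\]
Then, for large $n$, there are a strictly stationary error process with law in $\mc P_n$ and a signal $f^\circ$ with fewer than $q$ change points such that, under these errors and uniformly over all estimators,
\begin{enumerate}[label=(\alph*)]
\item $\min_{g\in\mc N(f)}\p_g\{\mc S(g,1)\}\to0$;
\item $\min_{g\in\mc N(f)}\p_g(\wh q\ge q)\le\p_{f^\circ}(\wh q\ge q)+o(1)$.
\end{enumerate}
\end{thm}

Part (a) rules out localisation even when $q$ is known. By part (b), an estimator that rarely overestimates the number of change points cannot count them either.

\begin{rem}
The errors in Theorem~\ref{thm:lower} are Gaussian white noise plus a sparse Poisson shot noise. If $f$ is bounded, their marginal moment generating function is bounded in $n$ at every fixed argument, see~\eqref{eq:mgf}. For such signals, adding a light-tail condition to Assumption~\ref{ass:err} therefore leaves the threshold where it is.
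\end{rem}

\subsection{Comparison with the existing literature}

\begin{table}[htb]
\caption{Conditions for recovering multiple change points, and the sense in which they are shown to be necessary. The last row is subject to Assumption~\ref{ass:sig}.}\label{tab:lit}
\centering\footnotesize
\begin{tabular}{llll}
\hline\hline
&Errors&Condition&Optimality\\\hline
\citet{cho2019}&i.i.d.\ sub-Gaussian&$d_j^2\delta_j\gg\log n$&worst case, rate\\
&i.i.d., tail index $>\beta$&$d_j^2\delta_j\gg n^{2/\beta}$&not addressed\\
\citet{verzelen2023}&independent sub-Gaussian&$d_j^2\delta_j\gtrsim\log(n/\delta_j)$&worst case, rate\\
\citet{jang2024}&i.i.d.\ Gaussian&one for each change&worst case, constant\\\hline
This paper&two moments, mixing&$\Gamma(f)>1$&each signal, constant\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:lit} lists the closest results. All of them allow shorter segments and more change points than we do, and they give localisation rates, which we do not pursue. \citet{davis2026} lower the energy requirement for large numbers of Gaussian changes by controlling the false discovery rate. \citet{kou2021} study the collective detection of many weak blocks.

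For heavy-tailed errors, \citet{fearnhead2019} prove consistency of segmentation with a bounded loss, \citet{mukherjee2021} show that robust criteria improve simultaneous localisation, and \citet{li2023} derive minimax testing rates. Under dependence, \citet{enikeeva2020} find the detection boundary for one pulse in stationary Gaussian noise, and \citet{dette2020} prove consistency of a multiscale estimator. None of these works gives a threshold that depends on how the change points are arranged.

Several ingredients of our proofs have precedents. The two ways of imitating a pulse correspond to the two terms of the Fuk--Nagaev inequality for mixing sequences \citep[Chapter~6]{rio2017}; see \citet{lovas2026} for robust mean estimation under mixing. Our block statistic follows \citet{catoni2012} and uses an elementary inequality from \citet{delyon2009}. Removing gaps recursively to exploit mixing goes back at least to \citet{merlevede2009}. We also use hierarchical testing \citep{meinshausen2008}, bottom-up aggregation of significant intervals \citep{chan2017,pilliat2020} and one-sided inference on a count \citep{donoho1988}. Tree structure is known to reduce the price of a search \citep{donoho1997,arias2008}, and a balance of energy and entropy at every level of a tree is familiar from the generalised random energy model \citep{derrida1985}. What we add is the cut formula, a recursive statistic that realises it under Assumption~\ref{ass:err}, and the matching lower bound.

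\section{Segmentation via capped scores}\label{sec:method}

\subsection{Methodology}

The procedure is run for every power of two $R\in[\log^3n,n]$, and one run is selected at the end. For given $R$, put $\xi=(2a+8)\log R$.

\subsubsection{Inner algorithm: Scoring a window}

For a power of two $h\ge R^{10}$, a \emph{cell} of length $h$ is an interval $(ih,(i+1)h]$ with integer $i$. A \emph{grid interval} is a union $I\subset(0,n]$ of $N$ consecutive cells of equal length, where $R\le N\le3R$. The cell length is regarded as part of the description of $I$.

Define $\psi(u)=v-v^2/6$, where $v$ is $u$ clipped to $[-3,3]$. This function is non-decreasing, takes values in $[-9/2,3/2]$, and satisfies
\begin{equation}\label{eq:psi}
|\psi(u)|\le\tfrac32|u|,\qquad u-u^2/6\le\psi(u)\le\log(1+u+u^2/3).
\end{equation}
For the last inequality on $[-3,3]$, note that $\log(1+u+u^2/3)-u+u^2/6$ vanishes at zero and has derivative $u^3/(9+9u+3u^2)$. Outside $[-3,3]$, the upper bound increases and the lower bound decreases with $|u|$.

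Fix a baseline $\mu\in\mathbb R$ and a grid interval $I$, and let $h'=h(1-1/R)$. Let $Y_i$ be the sum of $(X_t-\mu)/(\sigma\sqrt{h'})$ over the first $h'$ points of the $i$th cell of $I$. The block statistic is
\[
T_\mu(I)=\max_{\lambda\in\mc L}\sum_{i=1}^N\Bigl\{\psi(\lambda Y_i)-\frac{\lambda^2}3\Bigr\},\qquad
\mc L=\bigl\{\pm\sqrt{2y/N}:\ y=0,1,\dots,\lceil a\log n\rceil\bigr\}.
\]
For a cell $c$ of $I$, let $I_c^-$ and $I_c^+$ be the parts of $I$ to its left and to its right. We define scores by recursion on the length:
\begin{align}
V_\mu(I)&=\log|I|-\xi+\min\Bigl[a\log|I|,\ \max\Bigl\{T_\mu(I),\ \max_c\bigl(\bar V_\mu(I_c^-)+\bar V_\mu(I_c^+)\bigr)-2\log|I|\Bigr\}\Bigr],\label{eq:rec}\\
\bar V_\mu(J)&=\max\{V_\mu(I):\ I\subset J\text{ a grid interval}\},\nonumber
\end{align}
with $\max\emptyset=-\infty$. Informally, $\exp\{-V_\mu(I)\}$ bounds the rate per time point at which the errors produce what is seen in $I$. Evidence from the two sides of a gap is added as if they were independent. The sum is capped at $a\log|I|$, the level at which mixing no longer justifies this.

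A window $W$ is \emph{significant} if
\begin{equation}\label{eq:sig}
\bar V_\mu(W)>\log|W|+5\log R
\end{equation}
for every integer multiple $\mu$ of $\sigma/(R\sqrt{|W|})$ that satisfies $|\mu-\bar X_W|\le2\sigma R/\sqrt{|W|}$.

\subsubsection{Outer algorithm: Candidate generation and pruning}

For a power of two $G\ge R^{10}$ and an integer $k$, let $W_{G,k}=((k-1)G,(k+2)G]$. It is contained in its \emph{parent} $W_{2G,\lfloor k/2\rfloor}$.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item \textbf{Generate candidates from coarse to fine.} A window $W_{G,k}\subset(0,n]$ is a candidate if it is significant and its parent either is a candidate or is not contained in $(0,n]$.
\item \textbf{Prune from fine to coarse.} Visit the candidates by increasing length, and from left to right within each length. Keep a candidate if it is disjoint from all those kept so far. Let $\wh q_R$ be the number kept.
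\item \textbf{Select the run.} Call $R$ admissible if $R\ge(\wh q_R+\log n)^3$. Among the admissible values that maximise $\wh q_R$, take the smallest. Return the midpoints, rounded down, of the windows kept in this run.
\end{enumerate}

For large $n$, the largest $R$ produces no candidates, so an admissible value exists.

\subsection{Consistency of the procedure}

\begin{thm}[\textbf{Upper bound}]\label{thm:upper}
The estimator above has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It can be computed in $O(n)$ operations.
\item For large $n$, every signal and every law in $\mc P_n$, we have $\p(\wh q>q)\le2/\log^3n$.
\item For every $\epsilon\in(0,1)$ there is $C=C(\epsilon,a)$ such that, if $q\ge1$, $\Gamma(f)\ge1+\epsilon$ and $D_n\ge C\Lambda_n$, then
\[
\min_{g\in\mc N(f)}\ \inf_{\mc P_n}\ \p_g\{\mc S(g,\epsilon)\}\to1.
\]
\end{enumerate}
\end{thm}

For a fixed margin $\epsilon$, Theorems~\ref{thm:lower} and~\ref{thm:upper} allow $q$ to grow as a small power of $n$. Assumption~\ref{ass:sig} serves to let the margin tend to zero.

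\section{Examples}\label{sec:ex}

We call $f$ \emph{recoverable} if the quantity in Theorem~\ref{thm:main} tends to one, and \emph{unrecoverable} if it tends to zero. A \emph{pulse} is a segment with non-zero level between two segments with level zero. In the following signals, the two outermost segments have lengths of order $n$.

\begin{prop}\label{prop:ex}\hfill
\begin{enumerate}[label=(\alph*)]
\item \textbf{Pulse trains.} Fix $k\ge1$ and $0<b\le c<1$, with $c=b$ if $k=1$. Let $f$ consist of $k$ pulses of height $d=O(1)$ and width $\delta=\lceil n^b\rceil$, separated by gaps of length $\lceil n^c\rceil$. Suppose that $d^2\delta/(2\sigma^2\log n)\to\rho\in(0,\infty]$. Then Assumption~\ref{ass:sig} holds and
\begin{equation}\label{eq:train}
\Gamma(f)\to\min\Bigl\{\frac{ac}{1-c},\ \frac{k\min(\rho,ab)}{1-c+k(c-b)}\Bigr\}.
\end{equation}
\item \textbf{Nested trains.} For every $b\in(0,1)$ there is a recoverable signal consisting of a fixed positive number of pulses of height $\sigma$ and width $\lceil n^b\rceil$.
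\end{enumerate}
\end{prop}

\noindent\textbf{One pulse.} The limit is $\min(\rho,ab)/(1-b)$. Recovery thus takes the Gaussian condition $d^2\delta>2\sigma^2\log(n/\delta)$, with its exact constant, together with $b>1/(a+1)$.

\medskip\noindent\textbf{Closely packed pulses.} For $c=b$ the limit is $\min(k\rho,ab)/(1-b)$. The pulses pool their energy, but the critical width remains $n^{1/(a+1)}$, since one episode of dependence can produce the whole train.

\medskip\noindent\textbf{Separated pulses.} For fixed height and $k\ge2$, the limit exceeds one exactly when
\[
\frac1{a+1}<c<\frac{k(a+1)b-1}{k-1}.
\]
At smaller distances, one episode imitates the train. At larger distances, $k$ independent episodes do so by coincidence. For $a=1$, $k=2$ and $b=0.4$, the range is $0.5<c<0.6$.

\medskip\noindent\textbf{Very narrow pulses.} In part (b), with $b<1/(a+1)$, the errors may contain $n^{1-(a+1)b-o(1)}$ exact copies of a single pulse. The true pulses are told apart from these by their arrangement alone.

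\section{Conclusions and outlook}\label{sec:conc}

Under Assumptions~\ref{ass:err} and~\ref{ass:sig}, the ratio $\Gamma(f)$ decides whether a multiscale signal can be segmented. The tails enter only through the variance. The dependence enters as a cap of $a\log l$ on the evidence from a cluster of scale $l$.

We have not determined what happens when $\Gamma(f)\to1$. Nor have we found the exact constant when $\log q$ is comparable with $D_n$, where the chance that the errors erase part of a true cluster should start to matter. For $a<1$, the variance bound restricts which patterns an episode can imitate, and our lower bound does not apply. Finally, the estimator ignores intervals shorter than a high power of $\log n$, and a practical version of the recursion~\eqref{eq:rec} remains to be designed.

\section{Main proofs}\label{sec:proofs}

By rescaling we take $\sigma=1$. Throughout, $n$ exceeds a bound that depends only on $a$, $A$ and $\epsilon$, and in Section~\ref{sec:pf:ex} also on the example.

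\subsection{Clusters and atoms}

The \emph{atoms} of $(W,\mc C)$ are the members of $\mc C$, called \emph{cut} atoms, and the pieces not covered by $\mc C$, called \emph{plain} atoms. We assign to a cut atom $B$ the length $l(B)$. Given $\mu$, the $k$th atom, of length $l_k$, has cost
\begin{equation}\label{eq:ek}
e_k=\begin{cases}l_k(\mu_k-\mu)^2/2&\text{if it is plain with level }\mu_k,\\a\log l_k&\text{if it is cut.}\end{cases}
\end{equation}
Thus $\mc E(W,\mc C)=\min_\mu\sum_ke_k$. Clusters of the sequence of atoms are defined from these lengths in the same way as for pieces.

\begin{lem}\label{lem:clusters}\hfill
\begin{enumerate}[label=(\alph*)]
\item Two clusters of $W$ are nested or are separated by at least one piece.
\item A cut atom is shorter than both its neighbours, which are plain. The clusters of the sequence of atoms are the clusters counted in $\mc H(W,\mc C)$. They have the same values of $l$ and $w$ in both descriptions, and their flanks are plain.
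\item The number of atoms is at most $3+8\mc E(W,\mc C)/D_n$. If $\mc H(W,\mc C)>0$, then $\mc E(W,\mc C)\ge D_n/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Otherwise each of the clusters $B,B'$ contains a flank of the other, which gives $l(B)\ge w(B')>l(B')\ge w(B)>l(B)$.

(b) The first claim follows from (a). Also by (a), a counted cluster is a union of atoms and has plain flanks. Conversely, a flank of a cluster of atoms is longer than one of its neighbours and hence is plain. The cluster is therefore a cluster of $W$, and it is counted.

(c) A cut atom has $e_k\ge\log\min_j\delta_j\ge D_n$. Two plain atoms that meet at $\theta_j$ satisfy
\begin{equation}\label{eq:pair}
e_{k-1}+e_k\ge d_j^2\min(l_{k-1},l_k)/4.
\end{equation}
Hence $e_{k-1}+e_k\ge D_n/4$ whenever neither atom is an end piece. With $m$ atoms there are at least $m-3$ such pairs, and each atom occurs in at most two. This proves the first claim. If $\mc H>0$, apply the same bounds to the first atom of a cluster and its left flank. The former is cut or is a complete segment, and the latter is longer.
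\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $R\ge\log^3n$, we have $|\mc L|=O(R^{1/3})$, and $N\lambda^4\le1$ for all $\lambda\in\mc L$. An interval $J$ contains at most $3R|J|/h$ grid intervals with cell length $h$. Consequently
\begin{equation}\label{eq:count}
\#\{\text{grid intervals }I\subset J\}\le6R^{-9}|J|,\qquad\sum_{I\subset J}|I|\le9R^2|J|\log_2n\le R^3|J|.
\end{equation}

\begin{lem}\label{lem:ville}
Let $Z_1,\dots,Z_N$ take values in $[0,M]$ and satisfy $\E Z_i\le1$. Suppose that they are functions of the errors on $N$ successive intervals at mutual distance at least $s$. Then, for $y>0$,
\[
\p\Bigl(\prod_{i=1}^NZ_i>y\Bigr)\le1/y+NM\alpha(s).
\]
\end{lem}

\begin{proof}
We may take $y\ge1$. Put $S_0=1$, and let $S_i=S_{i-1}Z_i$ if $S_{i-1}\le y$ and $S_i=S_{i-1}$ otherwise. The variable $S'=S_{i-1}\bbI_{S_{i-1}\le y}$ lies in $[0,y]$, and
\[
\E S_i-\E S_{i-1}=\E\{S'(Z_i-1)\}\le\mathsf{Cov}(S',Z_i)=\int_0^y\!\!\int_0^M\mathsf{Cov}(\bbI_{S'>u},\bbI_{Z_i>v})\,dv\,du\le yM\alpha(s).
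\]
If the product exceeds $y$, so does $S_N$. Markov's inequality completes the proof.
\end{proof}

\subsubsection{Windows without a change point}

\begin{prop}\label{prop:null}
If the signal is constant on $W=W_{G,k}\subset(0,n]$, then $W$ is significant with probability at most $2R^{-2}$.
\end{prop}

\begin{proof}
Let $\mu$ be a multiple of $1/(R\sqrt{|W|})$ nearest to the level on $W$. It is deterministic. By Chebyshev's inequality, it is one of the baselines in~\eqref{eq:sig} with probability at least $1-R^{-2}$. We show that
\begin{equation}\label{eq:tail}
\p\{V_\mu(I)>x\}\le|I|e^{-x}\qquad\text{for all }x\in\mathbb R\text{ and all grid intervals }I\subset W.
\end{equation}
By~\eqref{eq:count}, the probability of~\eqref{eq:sig} at this $\mu$ is then at most $R^{-2}$, as required.

We use induction on $|I|$. Put $y=x+\xi-\log|I|$, so that the claimed bound is $R^{2a+8}e^{-y}$. It is trivial if $y\le0$, and the event is empty if $y\ge a\log|I|$. So let $0<y<a\log|I|$, and note that $|I|^{-a}\le e^{-y}$.

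We have $|\E Y_i|\le R^{-3/2}\le1/N$ and $\Var(Y_i)\le1$. By~\eqref{eq:psi}, $\E e^{\psi(\lambda Y_i)}\le\exp(\lambda^2/3+2/N)$. The $Y_i$ use intervals at distance at least $h/R\ge|I|/(3R^2)$. Lemma~\ref{lem:ville} with $Z_i=\exp\{\psi(\lambda Y_i)-\lambda^2/3-2/N\}\le5$ gives
\[
\p\{T_\mu(I)>y\}\le|\mc L|\bigl\{e^2+15RA(3R^2)^a\bigr\}e^{-y}\le R^{2a+2}e^{-y}.
\]
Next fix a cell $c$ and let $V_\pm=\bar V_\mu(I_c^\pm)-\log|I|$. The induction hypothesis and~\eqref{eq:count} give $\p(V_\pm>z)\le R^3e^{-z}$ for all $z$. Moreover,
\[
\{V_-+V_+>y\}\subset\{V_->y\}\cup\{V_+>y\}\cup\bigcup_{i=0}^{\lfloor y\rfloor}\{V_->i,\ V_+>y-i-1\}.
\]
The variables $V_-$ and $V_+$ depend on errors on opposite sides of $c$, and $h\ge|I|/(3R)$. Therefore
\[
\p(V_-+V_+>y)\le\bigl[2R^3+(a\log n+1)\{eR^6+A(3R)^a\}\bigr]e^{-y}.
\]
Summing over the at most $3R$ cells and adding the bound for $T_\mu(I)$ gives at most $R^{2a+8}e^{-y}$.
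\end{proof}

Let $\mc M$ be the event that, in every run with $R\ge Q^3$, the signal is non-constant on every candidate. Suppose that it is constant on some candidate. Passing to parents as long as possible, we find a significant window on which the signal is constant, and whose parent either is not contained in $(0,n]$ or carries a non-constant signal. For each $G$ there are at most $6(q+1)$ such windows, and they do not depend on the data. By Proposition~\ref{prop:null},
\begin{equation}\label{eq:M}
\p(\mc M^c)\le\sum_{R\ge Q^3}\frac{12(q+1)\log_2n}{R^2}\le\sum_{R\ge Q^3}\frac1R\le\frac2{Q^3},
\end{equation}
where the sums are over powers of two.

\subsubsection{Windows around a change point}

\begin{prop}\label{prop:power}
Assume the conditions of Theorem~\ref{thm:upper}(c) with $C$ sufficiently large, and let the signal be $g\in\mc N(f)$. Put $\eta=\epsilon/100$, and let $R$ be the smallest power of two with $R\ge Q^3$. With probability $1-O(R^{-2/3})$, every window $W_{G,k}\subset(0,n]$ satisfying
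\[
kG<\theta_j(g)\le(k+1)G\quad\text{and}\quad G\ge\eta\delta_j(g)/6\qquad\text{for some }j
\]
is significant.
\end{prop}

\begin{proof}
Put $\kappa=1-15\eta$ and $\omega=\xi/\eta$. Note that $\log R\le4\Lambda_n$, so $\omega$ is at most a constant multiple of $\Lambda_n$, and that $q/R\to0$. Fix $j$ and $G$, and call the corresponding window $W^*$.

\medskip\noindent\textbf{Step 1: A sub-window with long end pieces.}
Write $\theta=\theta_j(g)$. The intervals $(\theta-G,\theta]$ and $(\theta,\theta+G]$ lie in $W^*$, and each has at most $q$ pieces with respect to $g$. Choose a longest piece in each. Let $S_0,\dots,S_r$ be the pieces from the first of these to the second, so that $|S_0|,|S_r|\ge G/q$.

Let $W$ be the window of $f$ that meets the corresponding segments, each of its end pieces being as long as $S_0$ or $S_r$ respectively, or the whole segment if that is shorter. Let $l_0,\dots,l_r$ be the lengths of the pieces of $W$. Then $|S_k|/l_k\in[1-\eta,1+\eta]$. From now on, lengths and clusters refer to $W$. With $w=\min(l_0,l_r)$, we have
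\begin{equation}\label{eq:w}
\textstyle\sum_kl_k\le3G=|W^*|\le6qw.
\end{equation}
Every $l_k$ is at least $\eta e^{D_n}/(24q)$, which exceeds $2R^{11}$ for large $C$.

The \emph{core} of $S_k$ is obtained by removing $\lceil\eta l_k\rceil$ points from each end. For a run $B$ of consecutive pieces, let $K_B$ be the smallest interval containing their cores, and let $h_B$ be the largest power of two not exceeding $|K_B|/R$. Let $J_B$ be the union of the cells of length $h_B$ that meet $K_B$. Since dyadic cells are nested, $B'\subset B$ implies $J_{B'}\subset J_B$. For the run of all pieces, $h_B\le\eta w$ by~\eqref{eq:w}. Hence every $J_B$ is a grid interval inside $W^*$. Likewise $J_{\{k\}}\subset S_k$.

For a baseline $\mu$, put $u(B)=\bar V_\mu(J_B)$. This is non-decreasing in $B$.

\medskip\noindent\textbf{Step 2: Single pieces.}
Consider $I=J_{\{k\}}$, which satisfies $Nh'\ge(1-5\eta)l_k$. Write $Y_i=Y_i^\circ+\Delta$, where $\Delta=(\mu_k-\mu)\sqrt{h'}$, and $Y_i^\circ$ is centred and does not depend on $\mu$. For $\lambda\in\mc L$, let $\psi_i=\psi(\lambda Y_i^\circ+\lambda^2)$. By~\eqref{eq:psi},
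\[
\E\psi_i\ge\lambda^2-(\lambda^2+\lambda^4)/6,\qquad\E\psi_i^2\le5\lambda^2,\qquad|\psi_i-\E\psi_i|\le6.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, the variables $Z_i=\exp\{-\eta(\psi_i-\E\psi_i)-5\eta^2\lambda^2\}\le3$ have mean at most one. Put $y=N\lambda^2/2$. By Lemma~\ref{lem:ville},
\begin{equation}\label{eq:good}
\sum_i(\psi_i-\lambda^2/3)\ge(1-10\eta)y-3\eta^{-1}\log R
\end{equation}
with probability at least $1-R^{-2}-9AR^{-8}$. There are $O(Q^4)=O(R^{4/3})$ choices of $j$, $G$, the piece and $\lambda$. So~\eqref{eq:good} holds for all of them with probability $1-O(R^{-2/3})$.

We work on this event. The rest of the proof is deterministic and applies to every $\mu\in\mathbb R$. Let $e_k=l_k(\mu_k-\mu)^2/2$. Choose $\lambda$ with the sign of $\Delta$ and with $y=\lfloor(1-5\eta)\min(e_k,a\log l_k)\rfloor$. Then $y\le N\Delta^2/2$, so $\lambda\Delta\ge\lambda^2$ and $\psi(\lambda Y_i)\ge\psi_i$. From~\eqref{eq:good} and~\eqref{eq:rec},
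\begin{equation}\label{eq:one}
u(\{k\})\ge\log l_k+\kappa\min(e_k,a\log l_k)-\omega.
\end{equation}

\noindent\textbf{Step 3: Joining runs.}
Let $B$ be the union of adjacent runs $B'$ and $B''$. Suppose that one of the two pieces at the junction has length at least $l$, and that $B$ has total length at most $6ql$. Then $K_{B'}$ and $K_{B''}$ are separated by at least $\eta l$ points, while $h_B\le7ql/R\le\eta l/4$. A whole cell of $J_B$ therefore lies between $J_{B'}$ and $J_{B''}$. As $l/2\le|J_B|\le Rl$, the recursion gives
\begin{equation}\label{eq:two}
u(B)\ge\min\{(a+1)\log l,\ u(B')+u(B'')-\log l\}-\omega.
\end{equation}

Now let $B$ be a run of total length at most $6ql$ that has $s\ge1$ \emph{long} pieces, meaning pieces of length at least $l$. Let $B_1,B_2,\dots$ be its maximal runs of other pieces, of which there are at most $s+1$. We claim that
\begin{equation}\label{eq:many}
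u(B)-\log l\ge\min\Bigl\{\kappa a\log l-\omega,\ \ \kappa\sum_{k\text{ long}}e_k+\sum_i\bigl(u(B_i)-\log l\bigr)-3s\omega\Bigr\}.
\end{equation}
If a long piece has $e_k\ge a\log l_k$, then~\eqref{eq:one} and monotonicity give the first bound. Otherwise every long piece has $u(\{k\})-\log l\ge\kappa e_k-\omega$. Join the long pieces and the $B_i$ from left to right. There are at most $2s$ junctions, and~\eqref{eq:two} applies at each, because each involves a long piece. If the first term in~\eqref{eq:two} is ever the smaller one, monotonicity gives the first bound in~\eqref{eq:many}. If not, adding the inequalities gives the second.

\medskip\noindent\textbf{Step 4: The recursion produces a cut.}
We claim that every cluster $B$ of $W$ admits a cut $\mc C$, consisting of clusters contained in $B$, such that
\begin{equation}\label{eq:ind}
u(B)-\log w(B)\ge\sum_{\text{atoms }k\text{ in }B}(\kappa e_k-3\omega)-\sum_{\text{counted }B'\subset B}\ent(B').
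\end{equation}
Here $e_k$ is as in~\eqref{eq:ek}, and the last sum includes $B$.

Apply~\eqref{eq:many} with $l=l(B)$, and subtract $\ent(B)$ from both sides. The $B_i$ are the maximal proper sub-clusters of $B$, and $w(B_i)=l(B)$. If the first bound holds, take $\mc C=\{B\}$. If the second holds, take the union of the cuts obtained by induction for the $B_i$. This proves~\eqref{eq:ind}.

Finally apply~\eqref{eq:many} to the run of all pieces with $l=w$, as~\eqref{eq:w} permits. Both end pieces are long, so the $B_i$ are clusters with $w(B_i)\ge w$. We use~\eqref{eq:ind} for these, together with the positivity of all entropies. This yields a cut $\mc C$ of $W$, with $m$ atoms, cost $\mc E$ and entropy $\mc H$, such that
\begin{equation}\label{eq:final}
\bar V_\mu(W^*)-\log w\ge\min\{\kappa a\log w-\omega,\ \kappa\mc E-\mc H-3m\omega\}.
\end{equation}

\noindent\textbf{Step 5: Conclusion.}
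If $\mc C\ne\emptyset$, then $\mc E\ge D_n$. If $\mc C=\emptyset$, the two pieces at the $j$th change point have lengths at least $\eta\delta_j(f)/8$, and~\eqref{eq:pair} applies. In both cases $\mc E\ge\eta D_n/32$. Lemma~\ref{lem:clusters}(c) then gives $m\le100\mc E/(\eta D_n)$. Also $\mc H\le\mc E/(1+\epsilon)\le(1-\epsilon/2)\mc E$ and $\kappa\ge1-\epsilon/4$. For large $C$,
\[
\kappa\mc E-\mc H-3m\omega\ge\Bigl(\frac\epsilon4-\frac{300\,\omega}{\eta D_n}\Bigr)\mc E\ge\frac{\epsilon\eta D_n}{256}\ge7\log R.
\]
The first term in~\eqref{eq:final} is also at least $7\log R$, since $\log w\ge D_n-\log(24q/\eta)$. As $|W^*|\le Rw$, inequality~\eqref{eq:sig} holds for every $\mu$.
\end{proof}

\subsubsection{Completion of the proof}

(a) After computing cumulative sums, each $Y_i$ takes $O(1)$ operations. Fix $R$, a window $W$ and a baseline. By~\eqref{eq:count}, all block statistics in $W$ take $O(R^{-7}|W|)$ operations. Computing every $\bar V_\mu(I_c^\pm)$ by direct search takes $O(R^{-5}|W|)$. There are $O(R^2)$ baselines, and the windows have total length $O(n\log n)$. Step~1 therefore takes $O(nR^{-2})$ operations. Step~2, carried out by merging sorted lists at each scale, takes no more. Summing over $R$ proves the claim.

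(b) If $\wh q>q$, the selected run has $R\ge Q^3$ by admissibility. It has more than $q$ disjoint candidates, so the signal is constant on one of them. Now use~\eqref{eq:M}.

(c) Work on the intersection of $\mc M$ and the event of Proposition~\ref{prop:power}, and let $R^*$ be the value of $R$ used there. Write $\theta_j$ and $\delta_j$ for the quantities of $g$. Let $G_j$ be the largest power of two not exceeding $\eta\delta_j/3$. For large $C$ we have $G_j\ge(R^*)^{10}$, and in particular $R^*\le n$.

The window $W_{G_j,k}$ with $kG_j<\theta_j\le(k+1)G_j$ lies in $(0,n]$. It is significant, and so are all its ancestors inside $(0,n]$. Hence it is a candidate. Step~2 keeps either this window or one that meets it and is no longer. The kept window has length at most $\eta\delta_j$ and lies within distance $2\eta\delta_j$ of $\theta_j$. On $\mc M$ it contains a change point, which can only be $\theta_j$. These $q$ kept windows are distinct, and on $\mc M$ there are no others.

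Thus the run $R^*$ achieves $\mc S(g,\epsilon)$ and is admissible. By the argument in (b), no admissible run has a larger count. An admissible run with count $q$ has $R\ge R^*$. Step~3 therefore selects $R^*$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\Lambda=\Lambda_n$, $\tau^2=1-\epsilon/4$, $C_1=10^4\epsilon^{-2}+a+9$ and $C=20(C_1+20)\epsilon^{-2}$. Let $(W,\mc C)$ attain $\Gamma(f)$, with cost $\mc E$ and entropy $\mc H$. Let $\mu$ attain the minimum in the cost, so that $\mu$ lies between the extreme levels of $f$. There are at most $q$ clusters, hence
\[
\textstyle\sum_ke_k=\mc E\le(1-\epsilon)\mc H\le q\log n\le Q^2.
\]

\noindent\textbf{Step 1: A cluster all of whose parts are cheap.}
Let $\wt e_k=(1+\epsilon)e_k+(C_1+20)\Lambda$. By Lemma~\ref{lem:clusters}(c) there are at most $20\mc E/D_n$ atoms, so
\[
\textstyle\sum_k\wt e_k\le(1+\epsilon+\epsilon^2)\mc E\le(1-\epsilon^3)\mc H<\mc H.
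\]
In this proof, clusters are those of the sequence of atoms. For a cluster $B$, write $H(B)=\sum_{B'\subset B}\ent(B')$. The maximal clusters are disjoint and their values of $H$ add up to $\mc H$. Some cluster therefore satisfies $\sum_{k\in B}\wt e_k<H(B)$. Choose one that is minimal under inclusion.

Number its atoms $1,\dots,p$, and put $l_0=w=w(B)$. Let $S\subset\{1,\dots,p\}$ be non-empty. For $k\in S$, let $k^-$ be the preceding element of $S\cup\{0\}$, and let $m_k=\max\{l_i:k^-\le i<k\}$. We claim that
\begin{equation}\label{eq:key}
\sum_{k\in S}\wt e_k<\sum_{k\in S}\log_+(m_k/l_k).
\end{equation}
Let $B_1,B_2,\dots$ be the maximal sub-clusters of $B$ that miss $S$. By minimality, $\sum_{k\in B_i}\wt e_k\ge H(B_i)$. Subtracting,
\[
\sum_{k\in S}\wt e_k<H(B)-\sum_iH(B_i)=\sum_{B'\subset B,\ B'\cap S\ne\emptyset}\ent(B').
\]
For $x\le w$, the maximal runs of atoms of $B$ shorter than $x$ are exactly the clusters $B'\subset B$ with $l(B')<x\le w(B')$. The last sum is therefore the integral over $(0,w]$, against $dx/x$, of the number of these runs that meet $S$. An element $k$ is the first element of $S$ in such a run exactly when $l_k<x\le m_k$. This proves~\eqref{eq:key}. Taking for $S$ a single longest atom gives
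\begin{equation}\label{eq:small}
l(B)\le wQ^{-20}.
\end{equation}

\noindent\textbf{Step 2: The signals.}
Let $v=\lceil wQ^{-6}\rceil$ and fix an integer $\iota$ with $0\le\iota<\lfloor Q/4\rfloor$. Let $U=(U_0,\dots,U_p)$ have independent components, where
\begin{itemize}
\item $U_0$ is uniform on $\{2\iota v,\dots,2\iota v+v-1\}$, so that $U_0\le wQ^{-5}$;
\item $U_k$ is uniform on $\{0,\dots,\lfloor l_kQ^{-5}\rfloor\}$ if atom $k$ is plain, and $U_k=0$ if it is cut.
\end{itemize}
If $k=0$ or $k$ is plain, then $U_k$ takes each value with probability at most $Q^6/l_k$.

Obtain $g_U$ from $f$ by lengthening the left flank of $B$ by $U_0$, lengthening each plain atom $k$ by $U_k$, and shortening the right flank by $\sum_kU_k\le wQ^{-4}$. Cut atoms are moved rigidly. Then $g_U\in\mc N(f)$. Let $S_k(U)$ be the interval occupied by atom $k$ in $g_U$, and $x_k(U)$ its first point.

Let $I_0$ consist of the time points covered by $B$ in $f$ and the next $\lfloor wQ^{-4}\rfloor$ points. Then $g_U=f$ outside $I_0$, and $|I_0|\le2wQ^{-4}$ by~\eqref{eq:small}. Let $f^\circ$ equal the level of the left flank on $I_0$, and equal $f$ elsewhere. At least two change points have been replaced by at most one, so $f^\circ$ has fewer than $q$.

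It is convenient to replace the levels of the flanks by $\mu$ inside $I_0$. Call the resulting signals $\bar g_U$ and $\bar f$, so that $\bar f=\mu$ on $I_0$. The flanks are plain and have length at least $w$, so their levels are within $(2Q^2/w)^{1/2}$ of $\mu$. Hence
\begin{equation}\label{eq:flank}
\|g_U-\bar g_U\|\le2/Q,\qquad\|f^\circ-\bar f\|\le2/Q.
\end{equation}
For a cut atom $k$, let $L_k\le Ql_k$ be the number of time points it covers. Let $\phi_k$ be the restriction of $f-\mu$ to these points, shifted to start at zero and extended by zero. Then $|\phi_k|\le q\log n\le Q^2$, and
\[
\bar g_U-\bar f=s_U+\sum_{k\text{ cut}}\phi_k(\cdot-x_k(U)),\qquad s_U=\sum_{k\text{ plain}}(\mu_k-\mu)\bbI_{S_k(U)}.
\]
Here and below, sums over atoms are restricted to $B$.

\medskip\noindent\textbf{Step 3: The errors.}
Let the $z_t$ be standard normal. For cut $k$ and $x\in\mathbb Z$, let $\mathsf N_k(x)$ be Poisson with mean $\rho_k=Q^{-7}L_k^{-(a+1)}$. Take all these variables independent, and set
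\[
\vep_t=\tau z_t+\zeta_t,\qquad\zeta_t=\sum_{k\text{ cut}}\sum_x\{\mathsf N_k(x)-\rho_k\}\phi_k(t-x).
\]
This process is centred and strictly stationary. By Young's inequality and $a\ge1$,
\[
\Var\Bigl(\sum_{t\in I}\zeta_t\Bigr)\le|I|\sum_k\rho_k(Q^2L_k)^2\le Q^{-2}|I|\le\epsilon|I|/4,
\]
so Assumption~\ref{ass:err}(a) holds.

Fix $t$ and $m$, and consider the pairs $(k,x)$ for which $[x,x+L_k)$ meets both $(-\infty,t]$ and $[t+m,\infty)$. The probability that any of their counts is non-zero is at most $\sum_{k:L_k>m}\rho_kL_k\le Q^{-6}m^{-a}$. Setting these counts to zero makes the errors on the two half-lines independent. Hence $\alpha(m)\le3Q^{-6}m^{-a}\le Am^{-a}$, and the law belongs to $\mc P_n$. We also record that
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda\zeta_t}\le\sum_k\rho_kL_k\exp\bigl(|\lambda|\max|\phi_k|\bigr)\le Q^{-6}\exp\bigl(2|\lambda|\max_t|f_t|\bigr).
\end{equation}

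Let $P_0$ be the law of $(\tau z,\mathsf N)$ restricted to $I_0$. Let $P_U$ be the law obtained by adding $s_U$ to the first component and adding one to each $\mathsf N_k(x_k(U))$. The data under $\bar f$ and under $\bar g_U$ arise from $P_0$ and $P_U$ through the same Markov kernel. The density of $P_U$ with respect to $P_0$ is
\[
p_U(y,\mathsf N)=\exp\Bigl\{\frac{\langle y,s_U\rangle-\|s_U\|^2/2}{\tau^2}\Bigr\}\prod_{k\text{ cut}}\frac{\mathsf N_k(x_k(U))}{\rho_k}.
\]
We show by a truncated second moment argument that the average of $p_U$ over $U$ tends to one in $L^1(P_0)$.

\medskip\noindent\textbf{Step 4: Truncation.}
Call two plain atoms $i,k$ \emph{comparable} if $Q^{-10}\le l_i/l_k\le Q^{10}$. Write $z=(y-s_U)/\tau$. Let $\mc G_U$ be the event that
\[
\Bigl|\sum_{t\in J}z_t\Bigr|\le23\sqrt{\Lambda l_k}
\]
for all comparable $i,k$ and all intervals $J\subset I_0$ of length at most $2l_k$ that meet $S_i(U)$.

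For given $i$ and $k$, each such $J$ lies in one of at most $3Q^{10}$ fixed intervals of length at most $5l_k$. Under $P_U$, the maximal inequality for Gaussian random walks bounds all partial sums in one of these intervals by $(130\Lambda l_k)^{1/2}$, except with probability $2Q^{-13}$. A sum over $J$ is a difference of two partial sums. Thus $P_U(\mc G_U)\ge1-6/Q$.

Let $\wt p$ be the average of $p_U\bbI_{\mc G_U}$ over $U$, and let $U'$ be an independent copy of $U$. Then
\begin{equation}\label{eq:second}
\int\wt p\,dP_0\ge1-6/Q,\qquad\int\wt p^{\,2}\,dP_0\le\E_{U,U'}\int_{\mc G_U}p_{U'}\,dP_U.
\end{equation}

\noindent\textbf{Step 5: The overlap of two configurations.}
Define sets of \emph{matched} atoms $M$ and $M'$ as follows. Whenever $i,k$ are comparable plain atoms and $S_i(U)\cap S_k(U')\ne\emptyset$, put $i$ in $M$ and $k$ in $M'$. Whenever $k$ is cut and $x_k(U)=x_k(U')$, put $k$ in both. The two sets have the same distribution, and one is empty only if the other is. Put
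\[
F(S)=\sum_{k\in S}\{(1+\epsilon)e_k+C_1\Lambda\}+\sum_{k\in S\text{ cut}}\log l_k.
\]
We claim that
\begin{equation}\label{eq:overlap}
\int_{\mc G_U}p_{U'}\,dP_U\le\exp\bigl[\max\{F(M),F(M')\}+8Q^{-2}\bigr].
\end{equation}
The integral is the product of a Poisson factor and a Gaussian factor. The Poisson factor is the product of $1+1/\rho_k$ over the matched cut atoms, and
\begin{equation}\label{eq:pois}
\log(1+1/\rho_k)\le e_k+\log l_k+(a+9)\Lambda.
\end{equation}

For the Gaussian factor, let $s$ and $s'$ be the parts of $s_U$ and $s_{U'}$ that belong to the atoms in $M$ and $M'$. Only non-comparable pairs contribute to $\langle s_U,s_{U'}\rangle-\langle s,s'\rangle$. Each contributes at most
\[
2|\mu_i-\mu||\mu_k-\mu|\min(l_i,l_k)\le4Q^{-5}\sqrt{e_ie_k}.
\]
Since $(\sum_k\sqrt{e_k})^2\le Q^3$, we obtain
\[
\langle s_U,s_{U'}\rangle-\|s'\|^2/2\le\|s\|^2/2+4Q^{-2}\le\sum_{k\in M\text{ plain}}(e_k+1)+4Q^{-2}.
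\]
On $\mc G_U$ we also have
\[
|\langle z,s'\rangle|\le\sum_{k\in M'\text{ plain}}23\sqrt{2\Lambda e_k}\le\frac\epsilon4\Phi(M'),\qquad\text{where }\Phi(S)=\sum_{k\in S\text{ plain}}(e_k+5000\epsilon^{-2}\Lambda).
\]
Insert these two bounds and then drop the restriction to $\mc G_U$. What remains is $\exp\{\langle z,s''\rangle/\tau-\|s''\|^2/(2\tau^2)\}$ with $s''=s_{U'}-s'$, which integrates to one. The logarithm of the Gaussian factor is therefore at most
\[
\tau^{-2}\{\Phi(M)+\tfrac\epsilon4\Phi(M')+4Q^{-2}\}\le(1+\epsilon)\max\{\Phi(M),\Phi(M')\}+8Q^{-2}.
\]
Since $M$ and $M'$ contain the same cut atoms, this and~\eqref{eq:pois} give~\eqref{eq:overlap}.

\medskip\noindent\textbf{Step 6: The probability of an overlap.}
Fix $U$ and a non-empty $S$. If $k\in M'$, then $x_k(U')$ lies in a set $\mc X_k$ that depends only on $U$. This set has one element if $k$ is cut, and at most $q(2Q^{10}+2)l_k\le Q^{12}l_k$ elements if $k$ is plain. Note that $x_k(U')$ equals a constant plus $\sum_{i<k}U_i'$.

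Consider the elements $k\in S$ in increasing order. Suppose that $m_k>l_k$, which is always the case for cut $k$. An index $i\in[k^-,k)$ attaining $m_k$ is then zero or plain. Indeed, a cut atom is shorter than its right neighbour, and this neighbour would have to be $k$. The events $\{x_{k'}(U')\in\mc X_{k'}\}$ for earlier $k'\in S$ do not involve $U_i'$. Given these events, the probability that $x_k(U')\in\mc X_k$ is therefore at most $|\mc X_k|Q^6/m_k$. When $m_k\le l_k$, we bound this probability by one. By~\eqref{eq:key},
\[
\p(S\subset M')\le\exp\Bigl\{18\Lambda|S|-\sum_{k\in S}\log_+\frac{m_k}{l_k}-\sum_{k\in S\text{ cut}}\log l_k\Bigr\}\le e^{-F(S)}Q^{-2|S|}.
\]
Combining this with~\eqref{eq:second} and~\eqref{eq:overlap},
\[
\int\wt p^{\,2}\,dP_0\le e^{8/Q^2}\Bigl(1+2\sum_{S\ne\emptyset}Q^{-2|S|}\Bigr)\le e^{8/Q^2}\bigl\{2(1+Q^{-2})^q-1\bigr\}=1+O(1/Q).
\]
Hence $\wt p\to1$ in $L^2(P_0)$. The average of $p_U$ differs from $\wt p$ by at most $6/Q$ in $L^1(P_0)$, so it tends to one in $L^1(P_0)$.

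\medskip\noindent\textbf{Step 7: Conclusion.}
The errors contain independent Gaussian noise of variance $\tau^2$. By~\eqref{eq:flank} and Pinsker's inequality, passing from $\bar g_U,\bar f$ to $g_U,f^\circ$ changes the law of the data by $O(1/Q)$ in total variation. We have thus shown that, uniformly in $\iota$,
\begin{equation}\label{eq:tv}
\sup_E\bigl|\E_U\,\p_{g_U}(E)-\p_{f^\circ}(E)\bigr|\to0.
\end{equation}
Neither $f^\circ$ nor the error law depends on $\iota$. Taking $E=\{\wh q\ge q\}$ proves (b).

For (a), let $\theta_j$ be the change point at the left end of $B$. Then $\theta_j(g_U)=\theta_j+U_0$ and $\delta_j(g_U)\le2l(B)$. So $\mc S(g_U,1)$ implies
\[
E_\iota=\bigl\{\wh q=q,\ \ 2\iota v-2l(B)\le\wh\theta_j-\theta_j<2\iota v+v+2l(B)\bigr\}.
\]
By~\eqref{eq:small} we have $v>4l(B)$, so these events are disjoint. One of them has $\p_{f^\circ}$-probability at most $1/\lfloor Q/4\rfloor$. Applying~\eqref{eq:tv} with this $\iota$ proves (a). \qed

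\subsection{Proof of Proposition~\ref{prop:ex}}\label{sec:pf:ex}

In both parts $q$ is fixed and $D_n$ is of order $\log n$, so Assumption~\ref{ass:sig} holds. Every cluster of a window is also a cluster of $(0,n]$.

(a) The possible clusters are the whole train and, if $c>b$, the single pulses. In units of $\log n$ and up to $o(1)$, their entropies are at most $1-c$ and $c-b$, and cutting them costs $ac$ and $ab$. The entropies attain these bounds for $W=(0,n]$.

By Lemma~\ref{lem:clusters}(c), pairs $(W,\mc C)$ with $\mc H\le\sqrt{\log n}$ have a diverging ratio. Any other pair has a plain piece at level zero whose length exceeds $\delta$ by a diverging factor. The minimising $\mu$ is then $o(|d|)$, and each complete plain pulse costs $\rho+o(1)$, understood as a diverging amount if $\rho=\infty$.

Cutting the whole train gives the first ratio in~\eqref{eq:train}. If $c>b$ and the train is not cut, each pulse contributes at best $\min(\rho,ab)$. The window $(0,n]$ then gives the second ratio. A window in which the train is not a cluster gives at least $\min(\rho,ab)/(c-b)$, which is larger. If $c=b$, the only other cut is empty and gives $k\rho/(1-b)$, again in agreement with~\eqref{eq:train}.

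(b) Choose $b=c_0<c_1<\dots<c_{m+1}=1$ so finely that $\gamma_i=ac_i-2(c_{i+1}-c_i)>0$ for $0\le i\le m$. Choose $k\ge2$ with $k\min_i\gamma_i\ge a$. A pattern of order zero is one pulse. A pattern of order $i$ consists of $k$ patterns of order $i-1$, separated by gaps of length $\lceil n^{c_i}\rceil$. Let $f$ have one pattern of order $m$ in its centre. Every cluster is one of the patterns.

If a pulse inside a cluster is plain, then $\mc E$ is at least of order $n^b$ by~\eqref{eq:pair}, while $\mc H=O(\log n)$. Suppose therefore that all such pulses are covered by the cut. For a counted cluster $B$, define its \emph{surplus} as the cost of the cut atoms in $B$ minus twice the total entropy of the counted clusters in $B$, including $B$ itself.

We show by induction that a counted cluster of order $i$ has surplus at least $\{\gamma_i-o(1)\}\log n$. This is immediate if it is cut. Otherwise $i\ge1$, and its surplus in units of $\log n$ is at least
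\[
k\gamma_{i-1}-2(c_{i+1}-c_i)-o(1)\ge\gamma_i-o(1).
\]
Summing over the maximal clusters gives $\mc E\ge2\mc H$. Thus $\Gamma(f)\ge2$ for large $n$, and Theorem~\ref{thm:main} applies. \qed

\end{document}
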